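# An Exchange Theorem for Irreducible Infeasible Sets of Convex Analytic Inequalities

Claude

*Autonomous unpublished manuscript*

We study the subsets of a system of convex analytic inequalities that are irreducible infeasible sets for at least one choice of the right-hand sides. If every constraint function has bounded level sets, these subsets, together with the empty set, form a greedoid. More generally, the exchange axiom holds in any convex analytic system whenever the smaller of the two sets defines a bounded region. It can fail for linear systems and for $C^\infty$ strongly convex systems.

For convex quadratic constraints, recognizing these subsets is polynomial-time equivalent to symbolic determinant identity testing. If one constraint is positive definite, a largest such subset can be found in randomized polynomial time, although this problem is NP-hard for linear systems.

## 1. INTRODUCTION

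Let $f_i:\mathbb R^n\to\mathbb R$, $i\in I=\{1,\dots,m\}$, be convex real analytic functions. For $S\subset I$ and $b\in\mathbb R^m$ put

$$\mathcal R_S(b)=\{x\in\mathbb R^n\mid f_i(x)\le b_i,\ i\in S\}. \tag{1.1}$$

The set $S$ is an *irreducible infeasible set* (IIS) for $b$ if $\mathcal R_S(b)=\emptyset$ and $\mathcal R_{S\setminus\{j\}}(b)\ne\emptyset$ for every $j\in S$.

Obuchowska [12, 13] studied the set $K$ of *killing constraints*. These are the constraints for which, at some $b$, a change of their own right-hand side changes the feasibility of the system. Under a growth condition, she gave an algorithm that computes $K$ and showed that $K$ contains every IIS. She also proved that an infeasible system has an IIS with at most $n+1$ elements.

The set $K$ tells us which constraints can take part in a conflict. We ask which constraints can form a conflict *together*. Call $S$ a *potential IIS* if it is an IIS for some $b$, and let $\mathcal F$ consist of the potential IISs and the empty set. The union of the members of $\mathcal F$ is $K$. The number

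$$h=\max\{|S|\mid S\in\mathcal F\}$$

is the best constant that can replace $n+1$ in Helly's theorem for the given functions, uniformly in $b$. What is the structure of $\mathcal F$, and how can $h$ be found?

For linear systems the answer follows from the work of Motzkin [11]; see also Gleeson and Ryan [4]. The potential IISs are the minimal positively dependent sets of normals. None contains another, and computing $h$ includes the longest cycle problem. The IISs of a fixed linear system were studied by Amaldi, Pfetsch and Trotter [1], and those of a fixed semidefinite system by Kellner, Pfetsch and Theobald [8].

Other related results come from multiobjective optimization. Hamada et al. [5] parametrize the Pareto set of a strongly convex problem by the minimizers of weighted sums, a device that we also use. Gebken, Peitz and Dellnitz [3] show, under regularity assumptions, that the rank of the Jacobian controls how many objectives are needed to describe the boundary of the Pareto critical set. We know of no earlier result that gives an exchange property for either the IISs or the subproblems of a multiobjective problem.

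Call a nonempty set $T\subset I$ *bounded* if $\mathcal R_T(b)$ is bounded for every $b$. Equivalently, the functions $f_i$, $i\in T$, have no common nonzero direction of recession [15, Section 8]. In Section 2 we prove that

$$S,T\in\mathcal F,\quad T\text{ bounded},\quad |S|>|T|\quad\Longrightarrow\quad T\cup\{s\}\in\mathcal F\ \text{ for some } s\in S\setminus T. \tag{1.2}$$

The right-hand sides that make $S$ and $T$ irreducible may be unrelated. No growth condition is imposed, and the Hessians may be singular. When every single constraint is bounded, (1.2) says that $\mathcal F$ is a greedoid [9]. Whenever $\mathcal F$ has a bounded member, it gives a greedy method for finding a largest potential IIS.

Section 3 treats the complexity of these questions for quadratic constraints. In Section 4 we show that the resulting structures include matroids that are not representable over any field and, after contraction of one element, all antimatroids. We also show that neither analyticity nor boundedness can be dropped from (1.2).

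## 2. THE EXCHANGE PROPERTY

Let $J_S(x)$ be the matrix with columns $\nabla f_i(x)$, $i\in S$. We say that $x$ is *balanced* for $S$ if $J_S(x)\lambda=0$ for some $\lambda$ with all entries positive.

**Definition 2.1.** A point $x$ is a *witness* for a nonempty set $S$ if it is balanced for $S$ and $\operatorname{rank}J_S(x)=|S|-1$. The set of witnesses for $S$ is denoted by $P_S$.

At a witness, the linear relation among the gradients is unique up to a factor, and its coefficients are nonzero and of one sign. Hence any $|S|-1$ of the gradients are linearly independent, and all $|S|$ of them are affinely independent. Lemmas 2.1 and 2.3 below are a nonlinear version of Motzkin's criterion.

**Lemma 2.1.** *If $S$ has a witness, then $S\in\mathcal F$.*

*Proof.* Let $x\in P_S$, and let $\lambda>0$ satisfy $J_S(x)\lambda=0$. Then $x$ minimizes $\sum_{i\in S}\lambda_if_i$. Therefore $\mathcal R_S(b)=\emptyset$ whenever $b_i=f_i(x)-\epsilon$, $i\in S$, with $\epsilon>0$.

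For each $j\in S$, linear independence gives a vector $d_j$ with $\langle\nabla f_i(x),d_j\rangle=-1$ for $i\in S\setminus\{j\}$. A short step along $d_j$ strictly decreases all these functions. Thus $S$ is an IIS for $b$ when $\epsilon$ is small. ∎

We will work with the positive convex analytic functions $u_i=\exp f_i$. Since $\nabla u_i=u_i\nabla f_i$, ranks and balanced points can be computed from either family. Let

$$W=\{w\in\mathbb R^m_+\mid \operatorname{supp}w\text{ is a bounded set of constraints}\},\qquad L_w=\sum_{i\in I}w_iu_i .$$

For $w\in W$ the level sets of $L_w$ are compact. If $L_w$ had two minimizers, it would be constant on a segment, and by analyticity on a whole line, which is impossible. So $L_w$ has a unique minimizer $x(w)$, characterized by

$$\sum_{i\in I}w_i\nabla u_i(x)=0. \tag{2.1}$$

The inequalities $w_iu_i(x(w))\le L_w(0)$ show that $x(\cdot)$ is locally bounded on $W$. Since (2.1) passes to the limit, $x(\cdot)$ is continuous. The balanced points of a bounded set $T$ are exactly the points $x(w)$ with $\operatorname{supp}w=T$.

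**Lemma 2.2.** *Let $T\subset S$, where $T$ is bounded. Suppose that $\bar x$ is balanced for $T$ and $\operatorname{rank}J_S(\bar x)\ge|S|-1$. Then every neighborhood of $\bar x$ contains a witness for $S$. In particular, $S\in\mathcal F$.*

*Proof.* Write $\bar x=x(\bar w)$ with $\operatorname{supp}\bar w=T$. Take $w$ close to $\bar w$ with $\operatorname{supp}w=S$. Then $x(w)$ is close to $\bar x$ and is balanced for $S$. By lower semicontinuity, $\operatorname{rank}J_S(x(w))\ge|S|-1$. So $x(w)\in P_S$, and Lemma 2.1 applies. ∎

In the next lemma $S$ need not be bounded, and its infeasibility need not be stable under perturbation.

**Lemma 2.3.** *Let $\emptyset\ne S\in\mathcal F$, and let $T$ be bounded. Then there is $w\in W$ with $\operatorname{supp}w=S\cup T$ and*

$$\operatorname{rank}J_S(x(w))\ge|S|-1 .$$

*In particular, a bounded set belongs to $\mathcal F$ if and only if it has a witness.*

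*Proof.* Let $S$ be an IIS for $b$, and choose $x^j\in\mathcal R_{S\setminus\{j\}}(b)$ for $j\in S$. Put

$$\phi=\max_{i\in S}\,(u_i-e^{b_i}),\qquad g=\sum_{i\in T}u_i,\qquad c=\max_{j\in S}g(x^j).$$

The function $\phi$ is positive everywhere, so it has a positive minimum $\delta$ on the compact set $\{g\le c\}$. Fix $0<\mu<\delta/c$. Then $\phi+\mu g>\mu c$ everywhere, and this function has a minimizer $\bar x$.

Let $\Lambda$ be the set of vectors $\lambda$ in the unit simplex of $\mathbb R^S$ that are supported on the indices attaining the maximum in $\phi(\bar x)$ and satisfy

$$\sum_{i\in S}\lambda_i\nabla u_i(\bar x)+\mu\nabla g(\bar x)=0 .$$

By optimality, $\Lambda\ne\emptyset$. For $\lambda\in\Lambda$, the convex function $\sum_{i\in S}\lambda_i(u_i-e^{b_i})+\mu g$ is minimized at $\bar x$, where its value exceeds $\mu c$. If $\lambda_j=0$, its value at $x^j$ is at most $\mu c$, a contradiction. So every element of $\Lambda$ is strictly positive. In particular, all indices of $S$ attain the maximum in $\phi(\bar x)$.

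If $\operatorname{rank}J_S(\bar x)\le|S|-2$, there is $\nu\ne0$ with $\sum\nu_i\nabla u_i(\bar x)=0$ and $\sum\nu_i=0$. Moving an element of $\Lambda$ along $\nu$ then produces an element of $\Lambda$ with a zero entry, which is impossible. Thus the rank is at least $|S|-1$. Moreover, $\bar x=x(w)$ for $w=\lambda+\mu\mathbf 1_T$, where $\lambda\in\Lambda$ is extended by zeros.

The last assertion follows by taking $T=S$ and using Lemma 2.1. ∎

So far analyticity has served only to make $x(w)$ unique. Lemmas 2.1–2.3 therefore also hold for continuously differentiable strictly convex functions.

The map $x(\cdot)$ need not be analytic, or even differentiable, but it obeys an identity theorem. The proof is a form of the classical fact that a real analytic curve has no endpoints (cf. [17]). We use the curve selection lemma [10]: if $p$ lies in the closure of a semianalytic set $Z$, there is an analytic map $\gamma$, defined near $0\in\mathbb R$, with $\gamma(0)=p$ and $\gamma(\sigma)\in Z$ for small $\sigma>0$.

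**Lemma 2.4.** *Let $I$ be bounded, and let $q:\mathbb R^n\to\mathbb R$ be analytic. If $q(x(w))=0$ for all $w$ in a nonempty open subset $O$ of the positive orthant, then $q(x(w))=0$ for all $w\in W$.*

*Proof.* By continuity it suffices to treat a strictly positive vector $w^1$. Take $w^0\in O$, and put $w(t)=(1-t)w^0+tw^1$ and $y(t)=x(w(t))$ for $0\le t\le1$. By (2.1), the graph of $y$ is the set of points $(t,z)$ with $0\le t\le 1$ and

$$\sum_{i\in I}w_i(t)\nabla u_i(z)=0. \tag{2.2}$$

Let $\tau\in(0,1]$ be the largest number such that $q(y(t))=0$ on $[0,\tau]$. Suppose that $\tau<1$.

Apply the curve selection lemma at $(\tau,y(\tau))$ to the part of the graph with $0<t<\tau$. We obtain an analytic arc $(t(\sigma),z(\sigma))$ that satisfies (2.2) and $q(z)=0$ for small $\sigma>0$. By analyticity it satisfies these equations for all $\sigma$ near $0$. Since $t(0)=\tau$ and $t(\sigma)<\tau$ for $\sigma>0$, an analytic change of parameter gives $t(\sigma)=\tau-\sigma^k$ with $k\ge1$. Among all analytic arcs of this form that satisfy (2.2) and $q(z)=0$, choose one with $k$ least.

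Necessarily $z(\sigma)=y(\tau-\sigma^k)$. If $k$ is even, then $z$ is an even function, so $z(\sigma)=\tilde z(\sigma^2)$ with $\tilde z$ analytic near $0$. The arc $(\tau-\sigma^{k/2},\tilde z(\sigma))$ satisfies the same equations for small $\sigma>0$, and hence near $0$. This contradicts the choice of $k$.

So $k$ is odd. Negative values of $\sigma$ now show that $q(y(t))=0$ for all $t$ slightly larger than $\tau$, contrary to the definition of $\tau$. Therefore $\tau=1$. ∎

The main step is to pass from information along one set of witnesses to information about all weights.

**Lemma 2.5.** *Let $T$ be bounded, let $\bar x\in P_T$, and let $U$ be a neighborhood of $\bar x$. If $\operatorname{rank}J_I(x)=|T|-1$ for all $x\in P_T\cap U$, then $\operatorname{rank}J_I(x(w))\le|T|-1$ for all $w\in W$.*

*Proof.* We identify $\mathbb R^T$ with a coordinate subspace of $\mathbb R^m$. Write $\bar x=x(\bar w)$ with $\operatorname{supp}\bar w=T$. Let $D\subset\mathbb R^T$ be the closed ball with center $\bar w$ and radius $2\delta$. Choose $\delta>0$ so small that every $\mu\in D$ has positive entries and satisfies $x(\mu)\in P_T\cap U$.

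Fix $t\in T$. For $\mu\in D$, the vectors $\nabla u_i(x(\mu))$, $i\in T\setminus\{t\}$, form a basis of the column space of $J_I(x(\mu))$. Hence there is a matrix $C(\mu)=(c_{is}(\mu))$, continuous in $\mu$, with $c_{ts}=0$ and

$$\nabla u_s(x(\mu))=\sum_{i\in T}c_{is}(\mu)\nabla u_i(x(\mu)),\qquad s\in I\setminus T .$$

Choose $\eta>0$ such that $\eta\|C(\mu)\|\le\delta$ on $D$. Let $\alpha\in\mathbb R^T$ and $\nu\in\mathbb R^{I\setminus T}$ satisfy

$$\|\alpha-\bar w\|<\delta,\qquad \nu>0,\qquad\|\nu\|<\eta. \tag{2.3}$$

The continuous map $\mu\mapsto\alpha+C(\mu)\nu$ sends $D$ into itself. By Brouwer's theorem it has a fixed point $\mu$. At the point $x(\mu)$ we then have

$$\sum_{i\in T}\alpha_i\nabla u_i+\sum_{s\notin T}\nu_s\nabla u_s=\sum_{i\in T}\big(\alpha+C(\mu)\nu\big)_i\nabla u_i=\sum_{i\in T}\mu_i\nabla u_i=0 .$$

By (2.1), $x(\alpha,\nu)=x(\mu)$. So $\operatorname{rank}J_I(x(w))=|T|-1$ on the nonempty open set of weights $w=(\alpha,\nu)$ given by (2.3). It remains to apply Lemma 2.4 to each minor of $J_I$ of order $|T|$. ∎

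**Theorem 2.1.** *Let the functions $f_i$ be convex and analytic. Let $S,T\in\mathcal F$, where $T$ is bounded and $|S|>|T|$. Then $T\cup\{s\}\in\mathcal F$ for some $s\in S\setminus T$. Moreover, every neighborhood of a witness for $T$ contains a witness for one of these sets $T\cup\{s\}$.*

*Proof.* We may discard the other constraints and assume that $I=S\cup T$. By Lemma 2.3, $T$ has a witness. Let $U$ be an open neighborhood of any such witness. The same lemma gives $w\in W$ with

$$\operatorname{rank}J_I(x(w))\ge|S|-1>|T|-1 .$$

So the conclusion of Lemma 2.5 fails, and there is $x\in P_T\cap U$ with $\operatorname{rank}J_I(x)\ge|T|$. For some $s\in S\setminus T$, the vector $\nabla f_s(x)$ lies outside the column space of $J_T(x)$. Thus $\operatorname{rank}J_{T\cup\{s\}}(x)=|T|$. By Lemma 2.2, $T\cup\{s\}$ has a witness in $U$ and belongs to $\mathcal F$. ∎

A *greedoid* is a family of sets that contains $\emptyset$ and satisfies the exchange axiom (1.2) for all of its members $S,T$ with $|S|>|T|$.

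**Corollary 2.1.** *If every $f_i$ is convex, analytic and has bounded level sets, then $\mathcal F$ is a greedoid. In particular:*

(a) *All inclusion-maximal potential IISs contained in a given set of constraints have the same cardinality.*

(b) *Every potential IIS can be ordered so that each nonempty initial segment is a potential IIS.*

*Proof.* Each $f_i$ has a minimum, so every singleton belongs to $\mathcal F$. This gives the exchange axiom for $T=\emptyset$. Every other $T$ is bounded, and Theorem 2.1 applies. Assertion (a) is immediate from the axiom, and (b) follows by applying it repeatedly, starting from $T=\emptyset$. ∎

Theorem 2.1 suggests the following procedure. It needs one bounded potential IIS to start from, for instance a single constraint with bounded level sets.

**ALGORITHM G.**

**Step 1.** Let $T$ be a bounded member of $\mathcal F$.

**Step 2.** If $T\cup\{s\}\notin\mathcal F$ for every $s\in I\setminus T$, stop and return $T$.

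**Step 3.** Otherwise add to $T$ any $s\notin T$ with $T\cup\{s\}\in\mathcal F$, and go to Step 2.

**Theorem 2.2.** *Let the functions $f_i$ be convex and analytic, and suppose that $\mathcal F$ has a bounded member. Whatever choices are made, Algorithm G returns a set $B$ with*

$$|B|=h=1+\max\{\operatorname{rank}J_I(x)\mid x\text{ is balanced for }I\}.$$

*Thus, for every $b$, the system is feasible if and only if all its subsystems with at most $|B|$ constraints are feasible, and no smaller number has this property.*

*Proof.* A superset of a bounded set is bounded, so $|B|=h$ by Theorem 2.1. Denote the maximal rank by $\rho$. Lemma 2.3 with $S=B$ and $T=I$ gives $\rho\ge|B|-1$.

Since $B$ cannot be extended, Lemma 2.2 shows that $\operatorname{rank}J_I(x)=|B|-1$ for all $x\in P_B$. Lemma 2.5 then gives $\rho\le|B|-1$. The last assertion follows from the definition of $h$, since every infeasible system contains an IIS. ∎

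The second assertion of Theorem 2.1 has a consequence for the Pareto set $P$ of $(f_1,\dots,f_m)$: it cannot have parts of different dimensions.

**Corollary 2.2.** *Under the assumptions of Corollary 2.1, the witnesses for the potential IISs of cardinality $h$ are dense in $P$. Every nonempty relatively open subset of $P$ has topological dimension $h-1$.*

*Proof.* No $f_i$ is affine on a segment, since it would then be affine on a line. So the $f_i$ are strictly convex, and $P$ is the set of points $x$ with $0\in\operatorname{conv}\{\nabla f_i(x)\mid i\in I\}$. Taking a nonnegative relation with minimal support shows that $P$ is the union of the sets $P_S$, $\emptyset\ne S\in\mathcal F$. Density follows by repeated use of Theorem 2.1.

The weights $w$ with $\operatorname{supp}w=S$, $\sum w_i=1$ and $\operatorname{rank}J_S(x(w))=|S|-1$ form an open subset of a simplex of dimension $|S|-1$. The map $x(\cdot)$ is a continuous bijection from this set onto $P_S$. Its inverse is continuous, because it assigns to a point the unique normalized relation (2.1). Hence $P_S$ is a $\sigma$-compact topological manifold of dimension $|S|-1$.

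The countable sum theorem of dimension theory [6] gives $\dim P\le h-1$. By density, every nonempty relatively open subset of $P$ contains a ball of dimension $h-1$ up to homeomorphism. ∎

## 3. QUADRATIC CONSTRAINTS

In this section

$$f_i(x)=\tfrac12\langle x,Q_ix\rangle+\langle a_i,x\rangle,$$

where the matrices $Q_i$ are symmetric and positive semidefinite and the data are rational. Here the witness criterion holds without boundedness.

**Lemma 3.1.** *For convex quadratic functions, a nonempty set $S$ belongs to $\mathcal F$ if and only if it has a witness.*

*Proof.* Let $S$ be an IIS for $b$. A common direction of recession $d$ satisfies $Q_id=0$ and $\langle a_i,d\rangle\le0$ for $i\in S$. As observed in [13, Theorem 3.1(a)], these inequalities must be equalities. Indeed, if $\langle a_j,d\rangle<0$, a point of $\mathcal R_{S\setminus\{j\}}(b)$ could be moved along $d$ into $\mathcal R_S(b)$.

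So the common directions of recession form a subspace $Z$ along which all $f_i$, $i\in S$, are constant. Their gradients lie in $Z^\perp$, and after restriction to $Z^\perp$ the set $S$ is a bounded IIS. Lemma 2.3 gives a witness. The converse is Lemma 2.1. ∎

We compare two decision problems.

* **IRR.** Given convex quadratic functions $f_1,\dots,f_m$, is the whole system an IIS for some $b$?
* **SDIT** (symbolic determinant identity testing; Edmonds [2]). Given rational $N\times N$ matrices $M_1,\dots,M_k$, is the determinant of $M(z)=\sum_jz_jM_j$ a nonzero polynomial?

Random substitution solves SDIT in randomized polynomial time [16]. Kabanets and Impagliazzo [7] showed that a deterministic polynomial-time algorithm would imply either that $\mathrm{NEXP}\not\subset\mathrm{P/poly}$ or that the permanent has no arithmetic formulas of polynomial size.

**Theorem 3.1.** *IRR and SDIT are equivalent under polynomial-time many-one reductions. This remains true if IRR is restricted to $n+1$ positive definite functions of $n$ variables.*

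*Proof.* We first reduce IRR to SDIT. Put $Q(\lambda)=\sum\lambda_iQ_i$ and $a(\lambda)=\sum\lambda_ia_i$. Let $\Pi$ be the orthogonal projector onto $\ker\sum Q_i$, and let $V=\{\lambda\mid\Pi a(\lambda)=0\}$.

For $\lambda>0$, the equation $J_I(x)\lambda=0$ reads $Q(\lambda)x+a(\lambda)=0$. It is solvable exactly when $\lambda\in V$. In that case one solution is

$$x_\lambda=-(Q(\lambda)+\Pi)^{-1}a(\lambda),$$

and $J_I$ has the same value at every solution. We check by linear programming whether $V$ contains a strictly positive vector. If it does not, then $I\notin\mathcal F$ by Lemma 3.1.

Otherwise, writing $\mathbb I$ for an identity matrix, consider

$$A(\lambda)=\begin{pmatrix}\mathbb I_m\otimes(Q(\lambda)+\Pi)&\mathbb I_m\otimes a(\lambda)\\ (Q_1\ \cdots\ Q_m)&(a_1\ \cdots\ a_m)\end{pmatrix}.$$

For positive $\lambda\in V$, the Schur complement of the upper left block is $J_I(x_\lambda)$. Hence

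$$\operatorname{rank}A(\lambda)=mn+\operatorname{rank}J_I(x_\lambda).$$

The positive vectors form a nonempty open subset of $V$. By Lemma 3.1, $I\in\mathcal F$ if and only if the generic rank of $A(\lambda)$ on $V$ is at least $p=mn+m-1$.

Let $X$ and $Y$ be matrices of new indeterminates, of sizes $p\times(mn+n)$ and $(mn+m)\times p$. The rank condition holds if and only if

$$\det\begin{pmatrix}\mathbb I&-A(\lambda)&0\\0&\mathbb I&-Y\\X&0&0\end{pmatrix}=\pm\det\big(XA(\lambda)Y\big)$$

is a nonzero polynomial. Express $\lambda$ in a rational basis of $V$. The entries on the left are then affine in the indeterminates, and multiplying the constant part by one more indeterminate gives an instance of SDIT.

Conversely, let $M_1,\dots,M_k$ be given. Let $C_l$ be the $N\times k$ matrix for which $C_lz$ is the $l$th column of $M(z)$. Choose a rational $\epsilon>0$ of polynomial size with $\epsilon\|C_l\|<1$ for all $l$. For $(z,y)\in\mathbb R^k\times\mathbb R^N$ define

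$$f_0=\tfrac12(\|z\|^2+\|y\|^2),\qquad f_j=f_0-z_j,\qquad f_{k+l}=f_0-\epsilon\langle y,C_lz\rangle,$$

where $1\le j\le k$ and $1\le l\le N$. These are $n+1$ positive definite quadratic functions of $n=k+N$ variables. The differences $\nabla f_i-\nabla f_0$, $i\ge1$, are

$$-(e_j,0)\qquad\text{and}\qquad-\epsilon\,(C_l^Ty,\ C_lz).$$

They are linearly independent exactly when $\det M(z)\ne0$.

If $\det M\equiv0$, the gradients are affinely dependent at every point, so the whole system has no witness. If $\det M\not\equiv0$, choose $z>0$ with $\sum z_j<1$ and $\det M(z)\ne0$. The point $(z,0)$ is balanced for $\{0,\dots,k\}$, with weights $1-\sum z_j,\ z_1,\dots,z_k$. The matrix of all the gradients has rank $n$ there. By Lemma 2.2, the whole system is a potential IIS. ∎

Thus deciding whether $n+1$ ellipsoids with given centers and shapes can be scaled so as to attain Helly's bound is equivalent to SDIT.

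**Corollary 3.1.** *If at least one $Q_i$ is positive definite, then $h$ and a potential IIS of cardinality $h$ can be computed in randomized polynomial time with bounded error. For linear systems, computing $h$ is NP-hard.*

*Proof.* Start Algorithm G from a positive definite constraint. It makes at most $m^2$ membership tests. By Theorem 3.1 and repeated random substitution, each test can be carried out in polynomial time with error probability at most $1/(3m^2)$.

The second assertion is the familiar reduction from the Hamiltonian cycle problem. To each arc $(p,q)$ of a directed graph assign the function $x_q-x_p$. By Lemma 3.1, the potential IISs are the arc sets of the simple directed cycles. ∎

## 4. GREEDOIDS DEFINED BY CONVEX SYSTEMS

An *antimatroid* is a family of subsets of a finite set that contains $\emptyset$, is closed under unions, and in which every nonempty member has an element whose removal leaves a member. A *circuit-hyperplane* of a matroid is a set that is both a circuit and a hyperplane. Adding it to the independent sets gives another matroid, called a *relaxation* [14].

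**Theorem 4.1.** *Let $\mathcal M$ be a loopless matroid that is representable over $\mathbb R$, and let $\mathcal A$ be an antimatroid on a set $E$.*

(a) *There is a system of ball constraints for which $\mathcal F$ is the family of independent sets of $\mathcal M$.*

(b) *If $H$ is a circuit-hyperplane of $\mathcal M$, there is a strongly convex analytic system for which $\mathcal F$ consists of $H$ and the independent sets of $\mathcal M$.*

(c) *There are positive definite quadratic functions $f_i$, $i\in E\cup\{0\}$, where $0\notin E$, such that for all $A\subset E$,*

$$A\cup\{0\}\in\mathcal F\iff A\in\mathcal A .$$

*Proof.* (a) Represent $\mathcal M$ by the affine dependences among points $p_i$ that affinely span $\mathbb R^n$, and put $f_i=\|x-p_i\|^2$. If the points indexed by $S$ are affinely dependent, then so are the gradients $2(x-p_i)$, and $S$ has no witness. If they are affinely independent, apply Lemma 2.2 with $T=\{t\}\subset S$ and $\bar x=p_t$.

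(b) Keep the points $p_i$, so that $|H|=n+1$. Let $G_0,G_1,\dots,G_r$ be the affine hyperplanes that they span, with $G_0$ the one spanned by $H$. Let $\ell_j$ be an affine function with zero set $G_j$, scaled so that $|\ell_j|<\pi$ on the convex hull of the points. Fix $k\in H$ and replace $f_k$ by

$$f_k=\|x-p_k\|^2+\epsilon\theta,\qquad \theta=\sin\ell_0\prod_{j=1}^r\sin^2\ell_j .$$

The derivatives of $\theta$ are bounded. For small $\epsilon>0$, the function $f_k$ is therefore strongly convex, and the rank condition used in (a) persists at the minimizers. So the independent sets remain in $\mathcal F$.

A set with more than $n+1$ elements has no witness. A dependent set $S\ne H$ with at most $n+1$ elements is not contained in $H$, so its points lie on some $G_j$ with $j\ge1$. There $\nabla\theta=0$. For positive weights $\lambda_i$, $i\in S$, the unique minimizer of $\sum\lambda_if_i$ is thus still $\sum\lambda_ip_i/\sum\lambda_i$, and the gradients at this point are those of (a). Hence $S\notin\mathcal F$.

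Finally, let $T=H\setminus\{k\}$. Choose $\bar x$ in the relative interior of $\operatorname{conv}\{p_i\mid i\in T\}$ and outside $G_1,\dots,G_r$. It is balanced for $T$, and the gradients indexed by $T$ span the $(n-1)$-dimensional space parallel to $G_0$. The vector $\nabla f_k(\bar x)$ lies outside this space, since $\nabla\theta(\bar x)$ is a nonzero multiple of $\nabla\ell_0$. Lemma 2.2 gives $H\in\mathcal F$.

(c) Index the coordinates of $x$ by the members of $\mathcal A$. For $i\in E$ put

$$N_i=\sum\big(e_Be_{B\cup\{i\}}^T+e_{B\cup\{i\}}e_B^T\big),$$

where the sum is over all $B\in\mathcal A$ with $i\notin B$ and $B\cup\{i\}\in\mathcal A$. This is the adjacency matrix of a matching, so $\|N_i\|\le1$. The functions

$$f_0=\tfrac12\|x-e_\emptyset\|^2,\qquad f_i=f_0-\tfrac14\langle x,N_ix\rangle$$

are therefore positive definite. A balanced point for $A\cup\{0\}$, with weights $\lambda$ summing to one, is given by

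$$x=\sum_{r\ge0}\Big(\tfrac12\sum_{i\in A}\lambda_iN_i\Big)^re_\emptyset .$$

All terms are nonnegative, and each $B\in\mathcal A$ can be reached from $\emptyset$ within $\mathcal A$ by adding one element at a time. Consequently,

$$x_B>0\ \text{ if }B\subset A,\qquad x_B=0\ \text{ otherwise}. \tag{4.1}$$

Suppose that $A\notin\mathcal A$. Since $\mathcal A$ is closed under unions, some $i\in A$ lies in no member of $\mathcal A$ contained in $A$. By (4.1), $N_ix=0$, so $\nabla f_i(x)=\nabla f_0(x)$ at every balanced point. Thus $A\cup\{0\}$ has no witness.

For $A\in\mathcal A$ we use induction on $|A|$, the case $A=\emptyset$ being clear. Write $A=A'\cup\{i\}$ with $i\notin A'\in\mathcal A$, and let $x$ be a witness for $A'\cup\{0\}$. Apply (4.1) to $A'$. The coordinate of $\nabla f_j(x)$ indexed by $A$ is zero for $j\in A'\cup\{0\}$, whereas for $j=i$ it equals $-x_{A'}/2\ne0$. Adding $i$ therefore raises the rank, and Lemma 2.2 gives $A\cup\{0\}\in\mathcal F$. ∎

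The non-Pappus and Vámos matroids are relaxations of real representable matroids and are not representable over any field [14]. By part (b), the exchange property of $\mathcal F$ cannot in general be explained by linear independence in a fixed vector configuration.

**Example 4.1.** The greedoid need not be a matroid, even for three ellipses. Let

$$f_1=x_1^2+x_2^2,\qquad f_2=x_1^2+2x_2^2,\qquad f_3=(x_1-1)^2+(x_2-1)^2 .$$

The only balanced point for $\{1,2\}$ is the origin, where both gradients vanish. So $\{1,2\}\notin\mathcal F$. At $(1,1)$ the three gradients are $(2,2)$, $(2,4)$ and $(0,0)$. Lemma 2.2 with $T=\{3\}$ shows that $\{1,3\}$, $\{2,3\}$ and $\{1,2,3\}$ belong to $\mathcal F$.

**Example 4.2.** In Theorem 2.1 it is not enough that the whole system be bounded. Take the linear functions

$$f_1=x_1,\qquad f_2=-x_1,\qquad f_3=x_2,\qquad f_4=-x_1-x_2 .$$

The set $I$ is bounded. By Lemma 3.1, the only potential IISs are $\{1,2\}$ and $\{1,3,4\}$, so the first cannot be extended.

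**Example 4.3.** Analyticity cannot be replaced by smoothness. Let $p=(-1,0)$ and $p'=(1,0)$. Let $\varphi$ and $\psi$ be $C^\infty$ functions supported in the discs of radius $1/2$ about $p$ and $p'$, respectively. Assume that $\varphi$ is even in $x_2$, that $\partial_1\varphi(p)\ne0$, and that $\partial_2\psi(p')\ne0$. For small $\epsilon>0$ the functions

$$f_1=\|x-p\|^2,\qquad f_2=f_1+\epsilon\varphi,\qquad f_3=\|x-p'\|^2,\qquad f_4=f_3+\epsilon\psi$$

are strongly convex, so Lemmas 2.1–2.3 apply. Lemma 2.2 at $p$ and at $p'$ shows that $\{1,2\}$ and $\{1,3,4\}$ belong to $\mathcal F$.

By symmetry, every balanced point for $\{1,2,3\}$ lies on the axis $x_2=0$, where the three gradients are horizontal. So $\{1,2,3\}\notin\mathcal F$. A witness for $\{1,2,4\}$ would have to lie in the support of $\varphi$, since $\nabla f_1=\nabla f_2$ elsewhere. But $\nabla f_4=\nabla f_3$ on that support, so the point would also be a witness for $\{1,2,3\}$. Hence $\{1,2,4\}\notin\mathcal F$, and the exchange axiom fails.

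## 5. CONCLUSIONS

For convex analytic constraints with bounded level sets, the sets that can be made irreducibly infeasible by a change of the right-hand sides form a greedoid. In an arbitrary convex analytic system, every bounded potential IIS can be enlarged, one constraint at a time, to a largest one, and the size of that set is determined by the rank of the gradients at balanced points. For convex quadratic constraints, recognizing a potential IIS is equivalent to symbolic determinant identity testing.

Theorem 4.1 is only a partial converse to Corollary 2.1. We do not know whether every greedoid that contains all singletons arises from a convex analytic system with bounded level sets.
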